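# UNDECIDABILITY OF THE STRONGEST NECESSARY OPTIMALITY CONDITIONS IN MULTIOBJECTIVE PROGRAMMING WITH DEGENERATE EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongest necessary optimality condition of order $n$ says that the Taylor polynomials of degree $n$ of the data belong to some problem with a weakly local minimum at the given point. We prove that, when equality constraints are present and no constraint qualification is imposed, this condition is algorithmically undecidable for every $n\geqslant2$, for data of class $C^k$ ($2\leqslant k\leqslant\infty$), analytic or polynomial. This holds already for rational quadratic objectives, in any number and in any number of variables, together with one fixed system of eleven quadratic equations. For continuous data having polynomial expansions, with semialgebraic cones and set constraint, we determine the strongest condition of every order. With $m$ equality constraints, it is decidable in all orders if and only if $m=1$ or $m$ is even.

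*Mathematics Subject Classification:* 90C46, 90C29, 03D35, 55S36.

*Keywords:* Higher-order optimality conditions, cone-constraint, strict local Pareto minimum of order $n$, abnormal point, undecidability.

## 1. Introduction

Consider maps $f:\mathbb R^d\to\mathbb R^r$, $g:\mathbb R^d\to\mathbb R^l$, $h:\mathbb R^d\to\mathbb R^m$, a closed set $C\subset\mathbb R^d$, and closed convex cones $Q\subsetneq\mathbb R^r$ and $S\subset\mathbb R^l$ with nonempty interiors. We study local efficiency, with respect to $Q$, in the problem

$$\text{(MP)}\qquad \min f(x)\quad\text{subject to}\quad -g(x)\in S,\quad h(x)=0,\quad x\in C .$$

Its feasible set is written $M$, and $l=0$ or $m=0$ is allowed. Every convex cone-constraint with finite-dimensional range splits in this way, with $m$ equal to the codimension of the span of the cone.

Optimality conditions of arbitrary order have a long history. Ginchev [10] obtains them for nonsmooth scalar functions by means of Taylor-type directional derivatives, and Jiménez [13] defines strict local Pareto minima of order $n$. Luu and Kien [16] treat set constraints. Luu [15] adds a cone-constraint; his sufficient conditions allow any closed convex cone, while his necessary conditions require $m=0$. For equality constraints whose derivative is not surjective, necessary conditions that use second derivatives are given by Avakov [5], Arutyunov [3] and the index theory in [1, Chapter 20]. Wan [23] studies algebraic criteria for the Pareto optima of typical smooth maps. When the data are completely known polynomials, local minimality is decidable [21], though in general hard [20], [2], and the order of a strict minimum has an explicit bound [14].

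This literature raises the question of how strong a necessary condition of order $n$ can be. Such a condition sees only the expansions of the data up to order $n$. At best, it rejects every expansion that is incompatible with a minimum. For smooth problems and $n=1$, the Fritz John rule achieves this.

Our main result is that **for $n\geqslant2$ no effective condition achieves it**, if degenerate equality constraints are allowed. From a Diophantine equation we compute quadratic objectives, and we add one fixed system of eleven quadratic equality constraints. If the equation has an integer solution, suitable polynomial terms of high degree make the origin a strict local Pareto minimum of order two. If it has none, no $C^2$ problem with these quadratic terms has a weakly local minimum there. Undecidability also holds with one objective and an unbounded number of equations.

For continuous data and semialgebraic $C,Q,S$, we then identify the strongest condition of every order and show that its decidability is governed by the parity of $m$. In particular, it is decidable under the assumption $m=0$ of [15] and undecidable for $m=3$.

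Two ideas come from computational topology. Čadek, Krčál, Matoušek, Vokřínek and Wagner [7] encode quadratic Diophantine systems in cell complexes, and Manin and Weinberger [17] apply such encodings to characteristic classes. Franek and Krčál [8] relate the extension problem to zeros of piecewise linear maps that survive all continuous perturbations of a prescribed size. Section 4 adapts their approach to expansions at a point. Section 3 needs a different mechanism, because there the data are quadratic and the perturbations may be required to be polynomial.

Section 2 contains the definitions and two lemmas. Section 3 proves the main result. Section 4 treats necessary conditions for nonsmooth problems, and Section 5 compares them with sufficient conditions.

## 2. Preliminaries

We take the feasible point to be $0$, assume $f(0)=0$, and use Euclidean norms. The point $0$ is a *weakly local minimum* of (MP) if $f(x)\notin-\operatorname{int}Q$ for all $x\in M$ near $0$. It is a *strict local Pareto minimum* if $f(x)\notin-Q$ for all $x\in M\setminus\{0\}$ near $0$. It is a *strict local Pareto minimum of order $n$* [13] if, for some $\alpha>0$,

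$$\operatorname{dist}(f(x),-Q)\geqslant\alpha\|x\|^n\quad\text{for all }x\in M\text{ near }0 .$$

**Definition 2.1.** Let $n\geqslant1$ and $0\in C$. An *$n$-jet* is a triple $J=(F,G,H)$ of polynomial maps of degree at most $n$ with $F(0)=0$, $-G(0)\in S$ and $H(0)=0$. A *realization* of $J$ is a triple $(f,g,h)$, continuous near $0$, such that

$$(f,g,h)(x)=J(x)+o(\|x\|^n).$$

The jet is *admissible* for a class $\mathcal C$ of maps if $0$ is a weakly local minimum of (MP) for some realization in $\mathcal C$.

In the language of [10] and [15], the remainder has vanishing Ginchev derivatives of orders $0,\dots,n$ in all directions. A *necessary condition of order $n$* for $\mathcal C$ is a property of $n$-jets that every admissible jet has. Thus admissibility is the strongest such condition. Algorithms take as input jets with rational coefficients.

We shall often use two classical facts.

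**(T)** (Tarski [21].) First-order sentences about the ordered field $\mathbb R$ with rational coefficients are decidable, and quantifiers can be eliminated effectively. So if an object given by finitely many rational data exists, and its required properties are first-order, it can be found by enumerating candidates.

**(B)** (Borsuk; see [12, Chapter VI].) Let $X$ be a subset of a Euclidean space and let $Y$ be closed in $X$. If two continuous maps $Y\to\mathbb R^m\setminus\{0\}$ are homotopic and one has a continuous extension $X\to\mathbb R^m\setminus\{0\}$, then so does the other. This applies to maps $\varphi,\psi$ with $\|\varphi-\psi\|<\|\varphi\|$ on $Y$.

A finite simplicial complex $T$ with $D$ vertices will be regarded as a union of faces of the standard simplex in $\mathbb R^D$. Its open $\delta$-neighborhood in $\mathbb R^D$ is written $T_\delta$. For each $k$ we fix a simplex $\Delta^k\subset\mathbb R^k$ with rational vertices and with $0$ in its interior.

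**Lemma 2.2.** *Let $0<\delta\leqslant1/(2D)$. There is a continuous map $\varrho:T_\delta\to T$ such that, for every subcomplex $A\subset T$ and every $y\in A_\delta$, we have $\varrho(y)\in A$ and $[y,\varrho(y)]\subset A_\delta$.*

*Proof.* Let $\varrho(y)$ be the vector with coordinates $\max\{y_i-\delta,0\}$, divided by their sum. Take $a\in A$ with $\|y-a\|<\delta$. Some $a_i$ is at least $1/D$, and for this index $y_i>\delta$, so the sum is positive. Also, $y_i>\delta$ implies $a_i>0$. Hence $\varrho(y)$ lies in the smallest simplex containing $a$. For $0\leqslant\lambda\leqslant1$, the point $(1-\lambda)\varrho(y)+\lambda y$ is at distance less than $\delta$ from $(1-\lambda)\varrho(y)+\lambda a\in A$. □

A polynomial map $H:\mathbb R^d\to\mathbb R^m$ is called *clean* in an open set $\Omega$ if $Z=\Omega\cap H^{-1}(0)$ is a smooth submanifold whose tangent space at each point $z$ is $\ker H'(z)$. Then $H'$ has constant rank on $Z$, and the spaces

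$$N_z=(\operatorname{im}H'(z))^\perp$$

form a vector bundle $N$ over $Z$. All sections below are continuous. The next lemma is a form of the Lyapunov–Schmidt reduction.

**Lemma 2.3.** *Let $H$ be clean in $\Omega$.*

(a) *Suppose that $P:\mathbb R^d\to\mathbb R^m$ is continuous, $x_j\to z\in Z$, $\varepsilon_j\downarrow0$ and $H(x_j)+\varepsilon_jP(x_j)=0$. Then $P(z)\in\operatorname{im}H'(z)$.*

(b) *Suppose that $\Sigma\subset Z$ is compact and that every section of $N$ over $\Sigma$ has a zero. If $h_t\to H$ in $C^1$ on compact sets as $t\downarrow0$, then for small $t$ the map $h_t$ has a zero $z_t$, with $\operatorname{dist}(z_t,\Sigma)\to0$.*

*Proof.* (a) Let $z_j$ be a point of $H^{-1}(0)$ nearest to $x_j$, and put $\xi_j=x_j-z_j$. Then $z_j\to z$. For large $j$ we have $z_j\in Z$ and $\xi_j\perp\ker H'(z_j)$. Since the rank is constant, $\|H'(z_j)\xi_j\|\geqslant c\|\xi_j\|$ for some $c>0$. The identity

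$$-\varepsilon_jP(x_j)=H'(z_j)\xi_j+O(\|\xi_j\|^2)$$

shows that $\xi_j/\varepsilon_j$ is bounded. Any cluster point $\xi$ satisfies $P(z)=-H'(z)\xi$.

(b) The Moore–Penrose inverse $R_z$ of $H'(z)$ is continuous on $\Sigma$, again by constancy of rank. Consider the maps

$$\xi\longmapsto R_z\big(H'(z)\xi-h_t(z+\xi)\big),\qquad z\in\Sigma .$$

On a fixed small closed ball about $0$, their derivatives have norm at most $1/2$ for all small $t$. Their values at $0$ tend to $0$ uniformly in $z$. They therefore have fixed points $\xi_t(z)$, which are continuous in $z$ and tend to $0$ uniformly.

Since $\xi_t(z)\in\operatorname{im}R_z$, we have $R_zH'(z)\xi_t(z)=\xi_t(z)$. The fixed point equation then gives

$$h_t(z+\xi_t(z))\in\ker R_z=N_z .$$

The left side is a section of $N$ over $\Sigma$, so it vanishes somewhere. □

## 3. Second-order necessary conditions for efficiency

Identify $\mathbb R^{16}$ with $\mathbb R\times\mathbb R^5\times\Lambda^2\mathbb R^5$, and let $*$ be the Hodge star of $\mathbb R^5$. Our equality constraints are the eleven quadratic forms

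$$\Theta(\tau,v,\omega)=\big(\tau^2-\|v\|^2,\ \tau\omega-*(v\wedge\omega)\big)\in\mathbb R\times\Lambda^2\mathbb R^5=\mathbb R^{11}. \tag{3.1}$$

The operator $W_v\omega=*(v\wedge\omega)$ on $\Lambda^2\mathbb R^5$ is symmetric. For $v\ne0$ it vanishes on $v\wedge\mathbb R^5$, and on $\Lambda^2(v^\perp)$ it is $\|v\|$ times the four-dimensional Hodge star. Its eigenvalues are therefore $\|v\|,-\|v\|,0$, with multiplicities $3,3,4$. The eigenspaces

$$E_v=\ker(\|v\|I-W_v)$$

form a vector bundle $E$ of rank three over $\mathbb R^5\setminus\{0\}$.

We begin by translating Diophantine equations into a question about this bundle.

**Lemma 3.1.** *From a polynomial $p$ with integer coefficients one can compute a complex $T\subset\mathbb R^D$ and a rational linear map $L:\mathbb R^D\to\mathbb R^5$ without zeros on $T$, such that $L^*E$ has a nowhere zero section over $T$ if and only if $p$ has an integer zero.*

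*Proof.* Over the unit sphere, $E$ is the bundle of self-dual 2-forms. It is isomorphic to the bundle of traceless skew-Hermitian endomorphisms of a half-spin bundle $\mathcal S$. The latter is the Hopf $SU(2)$-bundle, and $\theta=-c_2(\mathcal S)$ generates $H^4(\mathbb R^5\setminus\{0\};\mathbb Z)$; see [4].

Let $T$ be a complex of dimension at most four, and let $\varphi:T\to\mathbb R^5\setminus\{0\}$ be continuous. Then

$$\varphi^*E\text{ has a nowhere zero section}\iff\varphi^*\theta=c\smile c\ \text{ for some }c\in H^2(T;\mathbb Z). \tag{3.2}$$

This is the usual criterion for reducibility (compare [9]). Indeed, the eigenspaces of a nowhere zero section split $\varphi^*\mathcal S$ as $\lambda\oplus\lambda^{-1}$ for a complex line bundle $\lambda$, so $\varphi^*\theta=c_1(\lambda)^2$. Conversely, given $c$, choose $\lambda$ with $c_1(\lambda)=c$. Over a complex of dimension at most four, $SU(2)$-bundles are classified by $c_2$. Hence $\varphi^*\mathcal S\cong\lambda\oplus\lambda^{-1}$, and $\operatorname{diag}(i,-i)$ is a nowhere zero section.

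By introducing unknowns for products, replace $p=0$ by a system of equations of degree at most two. Homogenize them to degree two with a new unknown $z_0$, and add the equation $z_0^2=1$. Integer solvability is unchanged, since a solution with $z_0=-1$ can be negated. After multiplication by two, the system reads

$$z^{\mathsf T}B_qz=b_q\qquad(q=1,\dots,s), \tag{3.3}$$

with symmetric integer matrices $B_q$ and integers $b_q$.

Take a wedge of 2-spheres, one for each unknown. Its third homotopy group is isomorphic to the group of symmetric integer matrices, an attaching map being sent to the cup product form on the attached 4-cell [19, Chapter V, §1]. Attach one 4-cell for each $B_q$. In the cellular bases of $H^2$ and $H^4$, the cup square is $z\mapsto(z^{\mathsf T}B_qz)_q$. Now collapse the 2-skeleton and map the $q$th resulting 4-sphere to $\partial\Delta^5$ so that $\theta$ pulls back to $(b_q)_q$.

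By [11, Theorems 2C.1 and 2C.5], the same cohomological data are realized by a finite simplicial complex $T$ of dimension four and a simplicial map $\varphi:T\to\partial\Delta^5$. Simplicial cohomology and cup products are computable. We can therefore find such $T$ and $\varphi$, together with cocycles representing the bases, by enumeration.

Let $L$ be the linear map that agrees with $\varphi$ at the vertices, so that $L=\varphi$ on $T$. The right side of (3.2) says exactly that (3.3) has an integer solution. □

We can now prove the main theorem. In it $Q=\mathbb R^r_+$, $C=\mathbb R^d$ and $l=0$.

**Theorem 3.2.** *From a polynomial $p$ with integer coefficients one can compute $d\geqslant16$ and rational quadratic forms $F=(F_1,\dots,F_r)$ on $\mathbb R^d$ with the following properties, where $H(x)=\Theta(x_1,\dots,x_{16})$.*

(i) *If $p$ has an integer zero, then for every $n\geqslant2$ there is a homogeneous polynomial map $P:\mathbb R^d\to\mathbb R^{11}$ of degree greater than $n$ such that $0$ is a strict local Pareto minimum of order two of*

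$$\min F(x)\quad\text{subject to}\quad H(x)+P(x)=0 .$$

(ii) *If $p$ has no integer zero, then $0$ is not a weakly local minimum for any $C^2$ realization of the 2-jet $(F,H)$.*

*Proof.* Take $T$ and $L$ from Lemma 3.1, and find a rational $\delta\in(0,1/(2D)]$ such that $L$ has no zero in $T_\delta$. Let $d=16+D$ and write $x=(\tau,v,\omega,y)$ with $y\in\mathbb R^D$. Put $\bar y=y/\sum_iy_i$ and

$$\Omega=\Big\{x:\ \tau>0,\ \ \sum_iy_i>0,\ \ \bar y\in T_\delta,\ \ \langle v,Ly\rangle>0\Big\}.$$

This is an open cone disjoint from $-\Omega$.

*The constraints.* The zero set of $H$ in $\Omega$ is

$$Z=\{x\in\Omega:\ \tau=\|v\|,\ \omega\in E_v\},$$

a submanifold of codimension $1+7=8$. At $x\in Z$, the derivative of $H$ in the directions $\dot\tau\in\mathbb R$, $\dot\omega\in E_v^\perp$ is

$$(\dot\tau,\dot\omega)\longmapsto\big(2\tau\dot\tau,\ \dot\tau\omega+(\tau I-W_v)\dot\omega\big).$$

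Since $\tau I-W_v$ is an automorphism of $E_v^\perp$, this map has rank eight and its image is complementary to $\{0\}\times E_v$. The rank of $H'(x)$ cannot exceed the codimension of $Z$. Hence $H$ is clean in $\Omega$, and orthogonal projection identifies $\{0\}\times E_v$ with $N_x$. Thus $N$ is the pullback of $E$ under $x\mapsto v$.

Consider the compact set

$$\Sigma=\{(\|Ly\|,Ly,0,y):y\in T\}\subset Z .$$

It is a copy of $T$, and $N|_\Sigma\cong L^*E|_T$. Moreover, straight-line homotopies in $\mathbb R^5\setminus\{0\}$ deform the map $x\mapsto v$ on $Z$ first to $x\mapsto L\bar y$ and then, by Lemma 2.2, to $x\mapsto L\varrho(\bar y)$. So the whole bundle $N$ is isomorphic to a pullback of $L^*E|_T$. Lemma 3.1 now gives the following alternative:

- if $p$ has an integer zero, then $N$ has a nowhere zero section over $Z$;
- otherwise every section of $N$ over $\Sigma$ has a zero.

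*The objectives.* A unit vector $c\notin\Omega\cup(-\Omega)$ is not parallel to any point of $\Sigma$. For some $\kappa<1$, the form $\langle c,x\rangle^2-\kappa\|x\|^2$ is therefore negative on $\Sigma$ and positive at $c$. Nearby rational forms have the same properties. By compactness, there are rational quadratic forms $F_1,\dots,F_r$ such that

$$\max_iF_i<0\ \text{ on }\Sigma,\qquad V:=\{x:\|x\|=1,\ \max_iF_i(x)\leqslant0\}\subset\Omega\cup(-\Omega). \tag{3.4}$$

These requirements are first-order, so (T) lets us compute such forms.

*Proof of* (i). Let $\sigma:Z\to\mathbb R^{11}$ be a nowhere zero section of $N$. Extend it to $-Z$ by $\sigma(-z)=\sigma(z)$. It is then defined on the compact symmetric set $V_0=V\cap H^{-1}(0)$. By the Stone–Weierstrass theorem and symmetrization, there is an even polynomial map $P$ with $\|P-\sigma\|<\|\sigma\|$ on $V_0$.

Multiply the homogeneous parts of $P$ by powers of $\|x\|^2$. This does not change $P$ on the unit sphere, so we may assume that $P$ is homogeneous of even degree $\nu>n$. Since $\langle P(z),\sigma(z)\rangle>0$,

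$$P(z)\notin\operatorname{im}H'(z)\qquad(z\in V_0\cap Z). \tag{3.5}$$

Suppose that $0$ is not a strict local Pareto minimum of order two. Then there are feasible points $t_jx_j$ with $t_j\downarrow0$, $\|x_j\|=1$ and $\operatorname{dist}(F(x_j),-\mathbb R^r_+)\to0$. Feasibility means that

$$H(x_j)+t_j^{\nu-2}P(x_j)=0 .$$

A subsequence of $x_j$ converges to a point $z\in V_0$. All the maps involved are even, so we may assume that $z\in Z$. Lemma 2.3(a) contradicts (3.5).

*Proof of* (ii). Let $(f,h)$ be a $C^2$ realization. By Taylor's theorem, $f_t(x)=t^{-2}f(tx)$ and $h_t(x)=t^{-2}h(tx)$ converge to $F$ and $H$ in $C^1$ on compact sets. Lemma 2.3(b) gives zeros $z_t$ of $h_t$ that approach $\Sigma$. By (3.4), every component of $f_t(z_t)$ is negative for small $t$. Thus the feasible points $tz_t$ tend to $0$ and strictly improve every objective. □

**Corollary 3.3.** *Fix $n\geqslant2$. Let $\mathcal C$ be the class of $C^k$ maps, $2\leqslant k\leqslant\infty$, or of analytic maps, or of polynomial maps. Consider either of the following families of $n$-jets, with $Q=\mathbb R^r_+$, $C=\mathbb R^d$, $l=0$ and arbitrary $d$:*

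(A) *any number of rational quadratic forms as objectives, and the eleven constraints (3.1);*

(B) *the single objective $-\|x\|^2$, and any number of rational quadratic forms as equality constraints.*

*Then the following hold for each family.*

(a) *No algorithm decides whether a jet of the family is admissible for $\mathcal C$.*

(b) *Let $\mathcal N$ be a necessary condition of order $n$ for $\mathcal C$, and suppose that the jets of the family violating $\mathcal N$ are recursively enumerable. Then infinitely many jets of the family satisfy $\mathcal N$, although no $C^2$ problem with the same quadratic Taylor polynomials has a weakly local minimum at $0$.*

*Proof.* We show that one can compute from $p$ a jet $J_p$ in the family with two properties. If $p$ has an integer zero, then $J_p$ is admissible for polynomial maps. If not, then $J_p$, viewed as a 2-jet, is not admissible for $C^2$ maps. For (A) this is Theorem 3.2.

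For (B), introduce variables $u\in\mathbb R^r$, the objective $-\|(x,u)\|^2$, and the constraints

$$\widetilde H(x,u)=\big(H(x),\ F_1(x)+u_1^2,\dots,F_r(x)+u_r^2\big).$$

If $p$ has an integer zero, replace $H$ by $H+P$. By Theorem 3.2(i), the origin becomes an isolated feasible point and hence a local minimum.

Suppose that $p$ has no integer zero. The map $\widetilde H$ is clean in $\Omega\times(0,\infty)^r$, and on its zero set there $\operatorname{im}\widetilde H'=\operatorname{im}H'\times\mathbb R^r$. So Lemma 2.3(b) applies to the copy of $\Sigma$ given by $u_i=\sqrt{-F_i(x)}$. The proof of Theorem 3.2(ii) then shows that no $C^2$ realization has a local minimum at $0$.

The existence of an integer zero is undecidable [18], which proves (a). If (b) failed, then $p$ would have no integer zero exactly when $J_p$ violates $\mathcal N$ or lies in a fixed finite list. The unsolvable equations would be recursively enumerable. The solvable ones are too, so solvability would be decidable. □

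**Remark 3.4.** Part (b) covers every condition whose violation is always certified by a finite, mechanically checkable computation. By (T), it includes all conditions stated through multipliers, ranks, indices of quadratic forms and quantifiers over finite-dimensional spaces, such as the second-order conditions in [1] and [3]. It also includes any recursively enumerable list of such conditions.

**Remark 3.5.** The order two cannot be lowered. Let $C=\mathbb R^d$. By the Fritz John rule, a 1-jet that is admissible for $C^1$ maps has a nonzero multiplier $(\lambda,\mu,\nu)\in Q^*\times S^*\times\mathbb R^m$ with

$$\langle\lambda,F\rangle+\langle\mu,G\rangle+\langle\nu,H\rangle\equiv0 .$$

Conversely, given such a multiplier, add $\|x\|^2(e,\nu)$ to the jet, where $e\in\operatorname{int}(Q\times S)$. The Lagrangian becomes positive away from $0$, so $0$ is a strict local Pareto minimum. Thus for smooth data the Fritz John rule is the strongest first-order condition.

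## 4. Higher-order necessary conditions for nonsmooth problems

In this section $C$, $Q$ and $S$ are semialgebraic. Put $K=Q\times S$ and fix a rational point $e\in\operatorname{int}K$. For an $n$-jet $J$ and $\varepsilon,t>0$, write $\Phi=(F,G)$ and define the compact sets

$$\begin{aligned}X(\varepsilon,t)&=\{x\in C:\ \|x\|=t,\ \ \Phi(x)+\varepsilon t^ne\in-K\},\\ Y(\varepsilon,t)&=\{x\in X(\varepsilon,t):\ \|H(x)\|\geqslant\varepsilon t^n\}.\end{aligned}$$

Call $(J,\varepsilon,t)$ *extendable* if the restriction of $H$ to $Y(\varepsilon,t)$ has a continuous extension $X(\varepsilon,t)\to\mathbb R^m\setminus\{0\}$. For $m=0$ this means that $X(\varepsilon,t)$ is empty.

**Lemma 4.1.** *For fixed $n$, $m$, $C$, $Q$ and $S$, the extendable triples form a semialgebraic set.*

*Proof.* By Hardt's triviality theorem [6, Theorem 9.3.2], the space of triples has a finite semialgebraic partition such that the family of pairs $(X,Y)$ is trivial over each piece. After refinement, each piece is semialgebraically homeomorphic to a point or an open cube. Along a path in a piece, the trivialization turns the maps $H|_Y$ into a homotopy of maps into $\mathbb R^m\setminus\{0\}$. By (B), either all triples in the piece are extendable or none is. □

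The strongest necessary condition for continuous data can now be stated.

**Theorem 4.2.** *An $n$-jet $J$ is admissible for continuous maps if and only if*

$$\text{for every }\varepsilon>0,\text{ the triple }(J,\varepsilon,t)\text{ is extendable for all sufficiently small }t>0. \tag{E}$$

*If* (E) *holds, then $0$ is a strict local Pareto minimum for some continuous realization.*

*Proof.* Let $0$ be a weakly local minimum for a realization $(f,g,h)$, and fix $\varepsilon>0$. For small $t$, the map $(f,g)$ sends $X(\varepsilon,t)$ into $-\operatorname{int}K$. Hence $h$ has no zero on $X(\varepsilon,t)$. Also $\|h-H\|<\varepsilon t^n\leqslant\|H\|$ on $Y(\varepsilon,t)$, so (B) gives (E).

Conversely, assume (E). By Lemma 4.1 and the curve selection lemma, there is a positive continuous semialgebraic function $\varepsilon(t)$ on an interval $(0,t_0]$, tending to $0$ as $t\downarrow0$, for which every $(J,\varepsilon(t),t)$ is extendable. Let $\mathcal X$ and $\mathcal Y$ be the unions of the sets $X(\varepsilon(t),t)$ and $Y(\varepsilon(t),t)$ over this interval. Both are closed in the punctured ball $0<\|x\|\leqslant t_0$.

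By Hardt's theorem, after decreasing $t_0$, the pair $(\mathcal X,\mathcal Y)$ is homeomorphic to the product of its fiber at $t_0$ with $(0,t_0]$. Let $\pi$ be the projection onto that fiber. On $\mathcal Y$, the map $H$ is homotopic to $H\circ\pi$, which has a nowhere zero extension to $\mathcal X$. By (B) and normalization, there is a continuous map $\Psi$ on $\mathcal X$ with $\|\Psi\|=1$ and with $\Psi=H/\|H\|$ on $\mathcal Y$. Extend $\Psi$ to a bounded continuous map on the punctured ball, taking $\Psi=0$ if $\mathcal X$ is empty.

Put $w(x)=\varepsilon(\|x\|)\|x\|^n$ and

$$(f,g)=\Phi+we,\qquad h=H+w\Psi,$$

where the added terms are zero at the origin. This is a realization of $J$.

If $x\in C$, $0<\|x\|\leqslant t_0$ and $(f,g)(x)\in-K$, then $x\in\mathcal X$. On $\mathcal Y$, the vectors $H$ and $w\Psi$ point in the same direction. On $\mathcal X\setminus\mathcal Y$, we have $\|H\|<w$. In both cases $h(x)\ne0$, so $x$ is not feasible. □

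The following example shows that (E) detects more than the index conditions do.

**Example 4.3.** Let $x=(x_0,y_1,y_2)\in C=\mathbb R\times\mathbb C^2$, $Q=\mathbb R_+$, $l=0$, $e=1$, $n=2$, and

$$F(x)=-x_0,\qquad H(x)=\big(|y_1|^2-|y_2|^2,\ 2y_1\bar y_2\big)\in\mathbb R^3 .$$

The Fritz John multipliers are the pairs $(0,\nu)$ with $\nu\ne0$. Their Hessians have index two and come in opposite pairs, so the second-order index conditions of [3] hold.

For $\varepsilon=1/2$ and small $t$, the set $X(\varepsilon,t)$ is a four-dimensional disc whose boundary lies in $Y(\varepsilon,t)$. On this boundary $H$ is the Hopf map, which is not null-homotopic. Thus (E) fails, and no continuous realization has a local minimum at $0$.

To study the decidability of (E), we use the *extension problem for $m$*: given finite complexes $A\subset T$ and a simplicial map $\varphi:A\to\partial\Delta^m$, decide whether $\varphi$ has a continuous extension $T\to\partial\Delta^m$. The following is known.

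- It is undecidable for each odd $m\geqslant3$ [7, Theorem 1.1].
- It is decidable for each even $m\geqslant4$ [22].
- For $m=1$ and $m=2$ it is decided by connected components and by first integral cohomology, respectively.

**Theorem 4.4.** *For fixed $n$, $m$, $C$, $Q$ and $S$, the $n$-jets admissible for continuous maps form a semialgebraic set. If $m=1$ or $m$ is even (including $m=0$), a description of this set can be computed from $n$ and descriptions of $C,Q,S$ with rational coefficients.*

*Proof.* The first assertion follows from Lemma 4.1 and Theorem 4.2.

For the second, note that Hardt's theorem and the triangulation theorem [6, Theorem 9.2.1] hold over the real algebraic numbers. By (T), we can find the partition in Lemma 4.1, its trivializations and cube parametrizations, and an algebraic point in each piece. If $m=0$, we test at each of these points whether $X$ is empty.

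If $m\geqslant1$, we find at each point a semialgebraic triangulation $\gamma:(T,A)\to(X,Y)$ and a simplicial map $\varphi:A\to\partial\Delta^m$ such that

$$0\notin[\varphi(a),H(\gamma(a))]\qquad(a\in A).$$

These exist by simplicial approximation, and their properties are first-order. By (B), the triple is extendable exactly when $\varphi$ extends to $T$, which is decidable for the stated values of $m$.

We thus know which pieces consist of extendable triples. It remains to eliminate the quantifiers in (E). □

For the remaining values of $m$ there is no such algorithm.

**Theorem 4.5.** *Fix $m\geqslant3$, $n$ and $0\leqslant k\leqslant n$, with $k\geqslant1$ if $m$ is even. Consider rational $n$-jets with one objective, $Q=\mathbb R_+$, $l=0$ and $m$ equality constraints, in arbitrary dimension $d$. Admissibility for $C^k$ maps is undecidable in each of the following cases:*

(a) *$n\geqslant3$ and $C$ is a rational polyhedral convex cone;*

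(b) *$n\geqslant5$ and $C=\mathbb R^d$.*

*Proof.* First let $m$ be odd, and let $(T,A,\varphi)$ be an instance of the extension problem with $T\subset\mathbb R^D$. Take a rational linear map $L:\mathbb R^D\to\mathbb R^m$ equal to $\varphi$ on $A$. Choose positive rationals $\mu$ and $\delta$ such that

$$\|La\|>\mu\ \ (a\in A),\qquad \delta\leqslant1/(2D),\qquad\delta\|L\|\leqslant\mu/2 .$$

Subdivide $T$ barycentrically, at least once, until every simplex has diameter less than $\delta/2$. Let $c_1,\dots,c_s$ be the new vertices and let $T'\subset\mathbb R^s$ be the standard copy of the subdivided complex. Then $\gamma(u)=\sum_iu_ic_i$ is a homeomorphism from $T'$ to $T$. Put

$$L'u=\sum_{c_i\in A}u_iLc_i,\qquad q(u)=\sum_{\substack{i<j\\ \{i,j\}\text{ not an edge}}}u_iu_j .$$

We have $L'=\varphi\circ\gamma$ on $\gamma^{-1}(A)$ and $q=0$ on $T'$.

In a barycentric subdivision, pairwise adjacent vertices span a simplex. Consequently, as $t\downarrow0$,

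$$u\geqslant0,\quad\Big(\sum_iu_i-1\Big)^2+q(u)\leqslant t\quad\Longrightarrow\quad\operatorname{dist}(u,T')=O(\sqrt t). \tag{4.1}$$

Indeed, the indices with $u_i>\sqrt t$ are pairwise adjacent, and it suffices to set the other coordinates to zero and normalize.

*The jets.* In case (a), take $C=\mathbb R^s_+$, $t=\sum_ix_i$, $u=x/t$, $b=3$, and

$$F(x)=q(x)-t^3,\qquad H(x)=t^{n-1}L'x .$$

In case (b), take $x=(t,y)\in\mathbb R\times\mathbb R^s$, $y^2=(y_1^2,\dots,y_s^2)$, $u=y^2/t^2$, $b=5$, and

$$F(x)=(\|y\|^2-t^2)^2+q(y^2)-t^5,\qquad H(x)=t^{n-2}L'(y^2).$$

In both cases, a point $x\in C\setminus\{0\}$ with $F(x)\leqslant0$ has $t>0$. For $t>0$,

$$F=t^{b-1}\Big[\Big(\sum_iu_i-1\Big)^2+q(u)-t\Big],\qquad H=t^nL'u . \tag{4.2}$$

*Suppose that $\varphi$ does not extend.* Let $(f,h)$ be a continuous realization. For $u\in T'$, put $x_t(u)=tu$ in case (a) and $x_t(u)=t(1,\sqrt{u_1},\dots,\sqrt{u_s})$ in case (b). Uniformly on $T'$, as $t\downarrow0$,

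$$f(x_t(u))=-t^b+o(t^n)<0,\qquad t^{-n}h(x_t(u))\to L'u .$$

If $h\circ x_t$ had no zero for some sufficiently small $t$, then (B) and radial projection onto $\partial\Delta^m$ would extend $\varphi$. Hence feasible points with $f<0$ accumulate at $0$, and the jet is not admissible.

*Suppose that $\varphi$ has an extension $\bar\varphi$.* Let $A'$ be the set of points of $T$ at distance at most $\delta/2$ from $A$. The map $L$ has no zero in $A_\delta$. By Lemma 2.2, $\bar\varphi\circ\varrho$ and $L$ are therefore homotopic on $A'$ as maps into $\mathbb R^m\setminus\{0\}$. By (B), there is a nowhere zero continuous map $\psi$ on $T$ equal to $L$ on $A'$.

Choose a polynomial map $P$ with $\|P-\psi\circ\gamma\|<\min\{\|\psi\circ\gamma\|,\mu/2\}$ on $T'$. Then $c:=\min_{T'}\|P\|>0$. If $u\in T'$, $u_i>0$ and $c_i\in A$, then $\|\gamma(u)-c_i\|<\delta/2$, so

$$\|P(u)-Lc_i\|<\mu/2+\mu/4<\|Lc_i\| .$$

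It follows that $\langle P(u),L'u\rangle\geqslant0$, and hence

$$\|L'u+\varepsilon P(u)\|\geqslant c\varepsilon\qquad(u\in T',\ \varepsilon>0). \tag{4.3}$$

Let $\zeta$ be a smooth function with compact support that equals $1$ near $T'$. Set $f=F$, and

$$h=H+t^{n+1/4}\zeta(u)P(u)\ \ \text{ for }t>0,\qquad h=H\ \ \text{ for }t\leqslant0 .$$

The added term is smooth away from $0$ and positively homogeneous of degree $n+1/4$. So $(f,h)$ is a $C^n$ realization. If $x\in C\setminus\{0\}$ is small and $F(x)\leqslant0$, then (4.1)–(4.3) give

$$t^{-n}\|h(x)\|\geqslant ct^{1/4}-O(t^{1/2})>0 .$$

Thus $0$ is a strict local minimum. The jet is therefore admissible exactly when $\varphi$ extends, which proves the theorem for odd $m$.

*Even $m$.* Take the jet built for $m-1$, add an unconstrained variable $z$, and add the constraint $H_m=z$. A realization with a minimum extends by $h_m=z$. Conversely, in a $C^1$ realization of the enlarged jet, the implicit function theorem solves $h_m=0$ as $z=z(x)=O(\|x\|)$. Substitution gives a continuous realization of the original jet. If $\varphi$ does not extend, this realization has no local minimum at $0$. □

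**Corollary 4.6.** *Fix $m\geqslant0$. Admissibility for continuous maps is decidable, for rational jets of all orders and dimensions and for semialgebraic $C,Q,S$ with rational descriptions, if and only if $m=1$ or $m$ is even.*

*Proof.* Combine Theorem 4.4 with Theorem 4.5 for $k=0$. □

**Remark 4.7.** For odd $m\geqslant3$ and $n\geqslant5$, the strongest condition for continuous data is, in each dimension, a finite Boolean combination of polynomial inequalities in the coefficients of the jet. Yet no algorithm produces these inequalities from the dimension. We do not determine whether admissibility is decidable for smooth data with $m=1$ or $m=2$, nor whether eleven is the least possible number of constraints in Corollary 3.3.

## 5. Higher-order sufficient conditions for efficiency

For comparison, we record the elementary fact that the weakest sufficient condition is a growth estimate, whatever the value of $m$. By (T), it is decidable for rational jets and rationally described semialgebraic $C,Q,S$.

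**Proposition 5.1.** *For an $n$-jet $J$ and $0\leqslant k\leqslant n$, the following are equivalent:*

(a) *$0$ is a weakly local minimum for every $C^k$ realization;*

(b) *$0$ is a strict local Pareto minimum of order $n$ for every $C^k$ realization;*

(c) *for some $\alpha>0$, $\ \operatorname{dist}(\Phi(x),-K)+\|H(x)\|\geqslant\alpha\|x\|^n$ for all $x\in C$ near $0$.*

*Proof.* If (c) holds, every realization satisfies the same estimate with $\alpha/2$. At a feasible point its left side is $\operatorname{dist}(f(x),-Q)$. So (c) implies (b), and (b) clearly implies (a).

If (c) fails, there are points $x_j\in C\setminus\{0\}$ with $\|x_{j+1}\|<\|x_j\|/4$ and vectors $a_j=o(\|x_j\|^n)$ such that

$$J(x_j)+a_j\in(-\operatorname{int}K)\times\{0\}.$$

Take a smooth function $\chi$ supported in the ball of radius $1/2$, with $\chi(0)=1$. The terms of $\sum_ja_j\chi\big((x-x_j)/\|x_j\|\big)$ have disjoint supports, and the derivatives of the sum of order $i\leqslant n$ are $o(\|x\|^{n-i})$. Adding this sum to $J$ gives a $C^n$ realization for which $0$ is not a weakly local minimum. □

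The last example shows a jet that satisfies the strongest necessary condition but not the weakest sufficient one.

**Example 5.2.** Let $C=\mathbb R^2$, $Q=\mathbb R_+$, $l=0$, $n=3$, $F=-x_1$ and $H=x_1x_2^2$. For the realization $(F,H+x_1^4)$, every feasible point has $x_1\leqslant0$, so $0$ is a local minimum. For the realization $(F,H)$, the positive $x_1$-axis is feasible, so it is not. Hence no third-order condition can settle minimality for this jet.

## References

[1] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, Berlin, 2004.

[2] A. A. Ahmadi and J. Zhang, *Complexity aspects of local minima and related notions*, Adv. Math., **397** (2022), 108119.

[3] A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, 2000.

[4] M. F. Atiyah, N. J. Hitchin and I. M. Singer, *Self-duality in four-dimensional Riemannian geometry*, Proc. Roy. Soc. London Ser. A, **362** (1978), 425-461.

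[5] E. R. Avakov, *Extremum conditions for smooth problems with equality-type constraints*, USSR Comput. Math. Math. Phys., **25** (1985), no. 3, 24-32.

[6] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[7] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, *Extendability of continuous maps is undecidable*, Discrete Comput. Geom., **51** (2014), 24-66.

[8] P. Franek and M. Krčál, *Robust satisfiability of systems of equations*, J. ACM, **62** (2015), Article 26.

[9] D. S. Freed and K. K. Uhlenbeck, *Instantons and Four-Manifolds*, Springer, New York, 1984.

[10] I. Ginchev, *Higher order optimality conditions in nonsmooth optimization*, Optimization, **51** (2002), 47-72.

[11] A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.

[12] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, Princeton, 1941.

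[13] B. Jiménez, *Strict efficiency in vector optimization*, J. Math. Anal. Appl., **265** (2002), 264-284.

[14] J. Kollár, *An effective Łojasiewicz inequality for real polynomials*, Period. Math. Hungar., **38** (1999), 213-221.

[15] D. V. Luu, *Higher-order optimality conditions in nonsmooth cone-constrained multiobjective programming*, Nonlinear Funct. Anal. Appl., **15** (2010), 381-393.

[16] D. V. Luu and P. T. Kien, *On higher-order conditions for strict efficiency*, Soochow J. Math., **33** (2007), 17-31.

[17] F. Manin and S. Weinberger, *Algorithmic aspects of immersibility and embeddability*, arXiv:1812.09413.

[18] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, Cambridge, MA, 1993.

[19] J. Milnor and D. Husemoller, *Symmetric Bilinear Forms*, Springer, Berlin, 1973.

[20] K. G. Murty and S. N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming*, Math. Programming, **39** (1987), 117-129.

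[21] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, Berkeley, 1951.

[22] L. Vokřínek, *Decidability of the extension problem for maps into odd-dimensional spheres*, Discrete Comput. Geom., **57** (2017), 1-11.

[23] Y. H. Wan, *On the algebraic criteria for local Pareto optima. II*, Trans. Amer. Math. Soc., **245** (1978), 385-397.
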